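\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{\bf A Short Proof of the Moment Reformulation in Distributionally Robust Extreme Event Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremal quantities can be bounded without a parametric model by optimizing over all monotone, or all convex, tail densities that agree with the data. Bai, Lam and Zhang make these bounds computable through a theorem that turns the shape-constrained problem into a moment problem. The existing proofs rely either on integration by parts, with decay estimates for the boundary terms, or on a Choquet representation followed by a change of measure. In this paper we prove the theorem in about a page. We read the density, or its negative slope, as a multiple of a survival function, and Tonelli's theorem then transforms the objective and all the constraints at once. No decay rate, representation theorem or change of measure is needed. The argument covers both shape classes and arbitrary moment sets, and it gives the bijection between feasible solutions as well as the equality of optimal values.
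\end{abstract}

\section{Introduction}\label{sec:intro}

Decisions in flood protection, insurance and reliability engineering depend on events that have rarely or never been observed. The probabilities of such events must be extrapolated, and this is usually done with the parametric families suggested by extreme value theory \citep{EKM}. \citet{BLZ}, building on \citet{LM}, develop an alternative based on distributionally robust optimization (DRO). They require the density to be monotone or convex beyond a threshold, calibrate a few moments and boundary values from data, and report the largest value of the target quantity that is compatible with this information.

The resulting program has a shape constraint at every point of a half-line. The central reformulation result of \citet{BLZ}, their Theorem 4.1, removes this constraint. It matches the feasible tails one-to-one with the feasible distributions of an ordinary moment problem. Their dual and semidefinite programs, and hence their computed bounds, are derived from it.

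That theorem comes with two proofs. The first integrates by parts, and much of it is spent showing, in both directions of the correspondence, that the boundary terms vanish at infinity. The second starts from mixture representations of monotone and convex densities. The mixing distribution is not the decision variable of the desired moment problem, so it must then be reweighted and completed by an atom.

In this paper we avoid both of these tasks. The decision variable $Q$ of the moment problem can be read directly from the density or its slope. Once the density is written in terms of $Q$, every tail expectation is a double or triple integral, and evaluating it in the opposite order gives the corresponding moment of $Q$. For nonnegative integrands this is valid whether or not the integral is finite, so a single computation serves both directions. The theorem is due to \citet{BLZ} and the tools are classical; our contribution is the shorter proof.

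Section \ref{sec:framework} sets up the problem and reviews earlier work. Section \ref{sec:reform} states the theorem, compares the proofs, and derives a closed-form tail bound as an application. Complete proofs are in Supplement \ref{sec:proofs}.

\section{Framework}\label{sec:framework}

\subsection{Optimization Objective and Constraints}\label{sec:setup}

We follow the setting and notation of \citet{BLZ}. Fix a threshold $a\in\mathbb R$ and finite parameters $\eta,\nu>0$ and $\underline\eta\le\bar\eta$. We consider probability distributions $P$ on $\mathbb R$ whose restriction to $[a,\infty)$ has a density $f:[a,\infty)\to[0,\infty)$, called the \emph{tail density}. The two shape classes are
\begin{align*}
\mathscr P^1_{a,\eta}&=\{P:\ f\text{ is non-increasing and right-continuous},\ f(a)\le\eta\},\\
\mathscr P^2_{a,\underline\eta,\bar\eta,\nu}&=\{P:\ f\text{ is convex},\ \underline\eta\le f(a)\le\bar\eta,\ f'_+(a)\ge-\nu\},
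\end{align*}
where the subscript $+$ denotes a right derivative. We use the same letter for a distribution and its distribution function. Thus $P'_+=f$ on $[a,\infty)$, and $P^{(2)}_+=f'_+$ in the convex case.

Let $h$ and the components of $\bm g=(g_1,\ldots,g_d)^\top$ be real Borel functions that vanish below $a$, and let $\mathbb S\subseteq\mathbb R^d$. For either shape class $\mathscr P$, the DRO problem is
\[
\mathfrak P(h,\mathscr P,\bm g,\mathbb S):\qquad
\sup_P\ \E_P[h(X)]\quad\text{subject to}\quad P\in\mathscr P,\ \ \E_P[\bm g(X)]\in\mathbb S.
\]
This problem depends on $P$ only through its tail density, so we identify distributions with the same tail density. The moment problems have the form
\[
\mathfrak M_a(H,\bm G,\mathbb S'):\qquad
\sup_Q\ \E_Q[H(X)]\quad\text{subject to}\quad Q\in\mathscr P[a,\infty),\ \ \E_Q[\bm G(X)]\in\mathbb S',
\]
where $\mathscr P[a,\infty)$ is the set of all probability distributions on $[a,\infty)$.

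In \citet[Section 2.1]{BLZ} the tail mass is always one of the constrained moments. We list it first, and record that it is a probability:
\begin{equation}\label{eq:mass}
g_1(x)=\I(x\ge a),\qquad y_1\le1\ \text{ for all }\bm y\in\mathbb S.
\end{equation}
Nothing else is required of $\mathbb S$.

\begin{remark}
The inequality in \eqref{eq:mass} is implicit in \citet{BLZ} and explicit in \citet[Lemma 2]{ML}. It loses no generality, since replacing $\mathbb S$ by $\mathbb S\cap\{y_1\le1\}$ leaves $\mathfrak P$ unchanged. If this replacement removes a feasible $Q$ from one of the moment problems below, then that $Q$ describes a tail of mass greater than one and has no counterpart $P$. For example, with $a=0$, $\eta=d=1$, $h=g_1$ and $\mathbb S=[0,2]$, the monotone problem has value $1$, while its moment problem would have value $2$.
\end{remark}

\subsection{Related Literature}

The closest works use integration by parts. \citet[Theorem 2]{LM} treat convex tails with prescribed mass and prescribed density at the threshold, and the identification of the rescaled slope with a distribution function is theirs. \citet[Theorem 2]{ML} extend the method to every order of monotonicity and to locally integrable functions bounded on one side, again by controlling the decay of the derivatives. They also observe that unused mass can be placed at the threshold. The first proof in \citet{BLZ} belongs to this line of work, and we use the same correspondence between $P$ and $Q$.

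A second line of work uses mixtures. Khinchine's theorem expresses a monotone density as a mixture of uniform densities \citep[Theorem 1.2]{DJ}, and \citet{Wil} gives the analogue for multiply monotone functions. \citet{Pop} and \citet{VGM} use representations of this kind to compute moment bounds; see \citet{LLS} for a more recent account. The second proof in \citet{BLZ} follows this route.

The identity behind our proof is also classical. It is the tail-integral formula for an expectation, applied once or twice. After normalization, it is an instance of the probabilistic Taylor formula of \citet{MW}, which involves the iterated stationary-excess distributions of $Q$. \citet{LL10,LL13} connect these distributions with higher-order monotonicity and use them to derive extremal bounds. We derive the identity directly, and none of the results reviewed in this subsection is assumed.

\section{Optimization Reformulations}\label{sec:reform}

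\subsection{Transformation to Moment Problems}

For a Borel function $\varphi$ that is bounded from below, and for $x\ge a$, write
\[
J\varphi(x)=\int_a^x\varphi(v)\,dv,\qquad
J^2\varphi(x)=\int_a^x\!\int_a^u\varphi(v)\,dv\,du.
\]
We allow the value $+\infty$, with $0\cdot\infty=0$, and apply $J$ componentwise to vectors. The functions $\tilde H,\tilde{\bm G},H,\bm G$ of \citet{BLZ} are $Jh,J\bm g,J^2h,J^2\bm g$. The following is their Theorem 4.1, except that $h$ need not be bounded from above.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:setup}, let $h,g_1,\ldots,g_d$ be bounded from below.
\begin{enumerate}
\item The relation $P'_+(x)=\eta(1-Q(x))$, $x\ge a$, is a bijection between the feasible solutions of $\mathfrak P(h,\mathscr P^1_{a,\eta},\bm g,\mathbb S)$ and those of
\[
\mathfrak M_a(\eta Jh,\ \eta J\bm g,\ \mathbb S).
\]
\item The relation $-P^{(2)}_+(x)=\nu(1-Q(x))$, $x\ge a$, is a bijection between the feasible solutions of $\mathfrak P(h,\mathscr P^2_{a,\underline\eta,\bar\eta,\nu},\bm g,\mathbb S)$ and those of
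\[
\mathfrak M_a\Big(\nu J^2h,\ \big(\nu(x-a),\nu (J^2\bm g)^\top\big)^\top,\ [\underline\eta,\bar\eta]\times\mathbb S\Big).
\]
\end{enumerate}
In both cases, corresponding solutions have the same objective value. Hence the two problems have the same optimal value, and their optimal solutions, if any, correspond.
\end{theorem}

To see what the bijection does, let $Q$ be the point mass at $z\ge a$. The associated tail density is the step $\eta\I(x<z)$ in the monotone case and the ramp $\nu(z-x)^+$ in the convex case. Both vanish on $[a,\infty)$ when $z=a$. An atom of $Q$ at $a$ therefore contributes nothing to the tail, and it represents the slack in $f(a)\le\eta$ or in $f'_+(a)\ge-\nu$.

We prove Theorem \ref{thm:main} in Supplement \ref{sec:proofmain}, and note here which steps of the earlier proofs it removes. The integration-by-parts proof in \citet{BLZ} must show that
\[
xf(x),\qquad x^2f'_+(x),\qquad Jg_j(x)f(x),\qquad J^2g_j(x)f'_+(x)
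\]
tend to zero, first for a feasible $P$ and again for a feasible $Q$. This takes three auxiliary lemmas and a further argument for the converse in the convex case. These products never arise in our proof, where the only limits are $f(x)\to0$ and $f'_+(x)\to0$.

The Choquet proof interchanges integrals, as we do. Before doing so, it invokes two representation theorems and differentiates one of them to obtain a pointwise formula for the density. Afterwards it differentiates the triangular mixture at $a$, changes the measure and adds an atom. Interchanging the integrals directly against $Q$ makes all of these steps unnecessary. The existence of $Q$ then amounts to the fact that every distribution function defines a probability measure.

\subsection{Worst-Case Tail Probabilities}

The analysis of conservativeness in \citet{BLZ} starts from a closed-form bound, their Theorem 3.1, which they deduce from the optimality characterization in \citet[Theorem 4]{LM}. It also follows from Theorem \ref{thm:main} and Jensen's inequality.

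\begin{corollary}\label{cor:tail}
Let $0<\beta\le1$, $\eta^2<2\beta\nu$ and $b\ge a$, and put $\mu=\eta/\nu$ and $\sigma=2\beta/\nu$. The supremum of $P(X>b)$ over all $P\in\mathscr P^2_{a,\eta,\eta,\nu}$ with $P(X\ge a)=\beta$ is
\[
z^*=\frac\nu2\Big[\sigma-\mu^2+\big((a+\mu-b)^+\big)^2\Big].
\]
\end{corollary}

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix
\numberwithin{equation}{section}

\section{Supplement: Proofs of Results}\label{sec:proofs}

Write $\bar Q(x)=1-Q(x)$ for the mass that $Q$ gives to $(x,\infty)$. Besides Tonelli's theorem, we use two textbook facts.
\begin{enumerate}
\item[(F1)] The map $Q\mapsto\bar Q$ is a bijection from $\mathscr P[a,\infty)$ onto the non-increasing right-continuous functions $[a,\infty)\to[0,1]$ that tend to $0$ at infinity. The atom of $Q$ at $a$ is $1-\bar Q(a)$.
\item[(F2)] A function $\mathbb R\to\mathbb R$ is convex if and only if it is an indefinite integral of a non-decreasing right-continuous real function, which is then its right derivative \citep[Section 24]{Roc}.
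\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}
We treat the two parts together. For $Q\in\mathscr P[a,\infty)$ and $v\ge a$, define
\[
f_Q(v)=\eta\bar Q(v)\quad\text{in part 1},\qquad
f_Q(v)=\nu\int_v^\infty\bar Q(u)\,du\quad\text{in part 2}.
\]
We show that $Q\mapsto f_Q$ is the required bijection.

\medskip\noindent\textbf{Step 1: Objectives and constraints agree.}
For every Borel $\varphi\ge0$, Tonelli's theorem gives, in parts 1 and 2 respectively, the following identities in $[0,\infty]$:
\begin{equation}\label{eq:key}
\int_a^\infty\varphi(v)f_Q(v)\,dv=
\begin{cases}
\displaystyle\eta\iint_{a\le v<x}\varphi(v)\,dv\,Q(dx)=\E_Q[\eta J\varphi(X)],\\[3ex]
\displaystyle\nu\iiint_{a\le v\le u<x}\varphi(v)\,dv\,du\,Q(dx)=\E_Q[\nu J^2\varphi(X)].
\end{cases}
\end{equation}
In part 2 it also gives
\begin{equation}\label{eq:height}
f_Q(a)=\nu\iint_{a\le u<x}du\,Q(dx)=\E_Q[\nu(X-a)].
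\end{equation}
If $f_Q$ is integrable, then \eqref{eq:key} extends to any $\varphi$ bounded from below by a constant $-M\le0$: apply it to $\varphi+M$ and subtract the identity for the constant $M$, both sides of which are finite. In particular, it then holds for $h$ and every $g_j$.

\medskip\noindent\textbf{Step 2: Each feasible $Q$ gives a feasible $P$.}
Let $Q$ be feasible. By \eqref{eq:key} with $\varphi=g_1$, and by \eqref{eq:mass}, we have $\int_a^\infty f_Q\le1$. Placing the remaining mass below $a$ gives a probability distribution $P$ with tail density $f_Q$.

In part 1, $f_Q$ is non-increasing, right-continuous and at most $\eta$, and $P'_+=\eta\bar Q$. In part 2, \eqref{eq:height} gives $\underline\eta\le f_Q(a)\le\bar\eta$. Thus $f_Q(x)=f_Q(a)-\nu\int_a^x\bar Q$ is finite, and by (F2) it is convex with right derivative $P^{(2)}_+=-\nu\bar Q\ge-\nu$. So in both parts $P$ lies in the shape class and satisfies the stated relation. This relation recovers $Q$ from $P$, so the map is injective. By Step 1, $P$ is feasible and has the same objective value as $Q$.

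\medskip\noindent\textbf{Step 3: Each feasible $P$ arises in this way.}
Let $P$ be feasible, with tail density $f$. Since $f$ is integrable, the only limit it can have at infinity, finite or infinite, is $0$. In part 1, $f$ is monotone and therefore tends to $0$. Applying (F1) to $f/\eta$ gives $f=f_Q$ for some $Q$.

In part 2, extend $f$ to the left of $a$ by $f(x)=f(a)-\nu(x-a)$. The extension is convex because $f'_+(a)\ge-\nu$. By (F2), the function $s=-f'_+\le\nu$ is non-increasing and right-continuous, and
\begin{equation}\label{eq:ftc}
f(x)-f(y)=\int_x^y s(u)\,du,\qquad a\le x\le y.
\end{equation}
The monotone function $s$ tends to $0$ at infinity, as otherwise $|f(y)|\to\infty$. By (F1), $s=\nu\bar Q$ on $[a,\infty)$ for some $Q$. In particular $s\ge0$, so $f$ is monotone and tends to $0$. Letting $y\to\infty$ in \eqref{eq:ftc} gives $f=f_Q$.

In both parts $f_Q=f$ is integrable, so Step 1 shows that $Q$ is feasible.
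\end{proof}

\subsection{Proof of Corollary \ref{cor:tail}}

\begin{proof}
Put $t=b-a$ and $k(y)=y^2-((y-t)^+)^2$ for $y\ge0$. Since $k'(y)=2\min(y,t)$, the function $k$ is convex and Lipschitz. Apply part 2 of Theorem \ref{thm:main} with $h(x)=\I(x>b)$, $d=1$ and $\mathbb S=\{\beta\}$. Here $J^2h(x)=((x-b)^+)^2/2$ and $J^2g_1(x)=(x-a)^2/2$, so with $Y=X-a$ we get
\[
z^*=\frac\nu2\sup\big\{\sigma-\E[k(Y)]:\ Y\ge0,\ \E[Y]=\mu,\ \E[Y^2]=\sigma\big\}.
\]
Jensen's inequality gives $\E[k(Y)]\ge k(\mu)$.

For the reverse bound, let $w=\sigma-\mu^2>0$ and $0<\varepsilon<\mu$. Let $Y_\varepsilon$ equal $\mu-\varepsilon$ with probability $w/(w+\varepsilon^2)$, and $\mu+w/\varepsilon$ otherwise. It is nonnegative with mean $\mu$ and variance $w$, so it is feasible. Moreover $\E|Y_\varepsilon-\mu|\le2\varepsilon$, so $\E[k(Y_\varepsilon)]\to k(\mu)$ as $\varepsilon\downarrow0$. Hence $z^*=\frac\nu2(\sigma-k(\mu))$, which is the stated value.
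\end{proof}

\end{document}
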